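# Sweep complexity of the Sakawa-Shindo algorithm for time-delay systems, with a sharp logarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the state feedback in the Sakawa-Shindo algorithm can slow it down on well-conditioned optimal control problems with discrete state delays. We consider control-affine problems with cost quadratic in the control, whose second variation lies between $I$ and $\kappa I$ and has a bounded state-curvature part. With $n$ states, horizon $T$ and shortest delay $h_1$, a suitable penalty divides the cost gap by $\mathrm e$ in $O(n+\ln\lceil T/h_1\rceil)$ sweeps, for any number of delays. This holds globally for linear-quadratic problems and locally otherwise, and no penalty rule achieves a better order. Without state curvature, and for fixed $n$ and $\kappa>1$, the linear-quadratic worst case is asymptotic to $\frac{\kappa-1}{2\pi}\ln(T/h_1)$ and is attained with one state and one delay. For time-invariant linear-quadratic problems that satisfy the assumptions on every horizon, we prove a horizon-free bound, which must grow at least linearly with the number of delays when $n\ge2$.

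## I. Introduction

The Sakawa-Shindo algorithm [2], [3] differs from a gradient method in that the control is updated in closed loop, using the state that the new control itself produces. Katz, Calà Campana and Giordano [1] extend it to optimal control problems (OCPs) with any number of discrete state delays. For their algorithm, ESSA, they prove descent, finite termination and asymptotic first-order optimality when the penalty exceeds a constant obtained from Grönwall's inequality.

Here, we ask what closing this loop costs when it contains delays. If the Hessian of the cost lies between $I$ and $\kappa I$, projected gradient descent divides the cost gap by $\mathrm e$ in $\lceil\kappa\rceil$ iterations, whatever the dynamics. Does ESSA do the same, or does its speed depend on the states, the delays and the horizon?

After introducing the OCP (Section II) and the algorithm (Section III), we prove upper bounds (Section IV) and lower bounds (Section V). For linear-quadratic problems without state curvature and with fixed $\kappa>1$, the worst-case number of sweeps under the best penalties is as follows.

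| Problem class | Sweeps to divide the cost gap by $\mathrm e$ |
|---|---|
| No delay | of order $n$ |
| $k$ delays, constant coefficients, well conditioned on every horizon | bounded in terms of $(n,k)$; at least of order $k$ if $n\ge2$ |
| One or more delays, time-varying coefficients | of order $n+\ln\lceil T/h_1\rceil$ |

Thus, unbounded growth with the horizon requires both a delay and time variation. Section VI specialises the upper bound to the SIRV model in [1].

The closest earlier work concerns successive over-relaxation (SOR), of which ESSA is a continuous-time analogue. Oswald [4] showed that triangular truncation causes a loss logarithmic in the matrix size; see also [5], [6], and [7] for the sharp truncation constant. We borrow this mechanism. Applied to a discretised OCP, however, those logarithmic bounds diverge as the grid is refined. We identify the quantity that replaces the matrix size, and show that a scalar equation with one delay can reproduce any strictly triangular matrix of size $\lfloor T/h_1\rfloor$ to arbitrary accuracy.

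We also use a Hardy inequality (Proposition 3), for which we claim no novelty. Its scalar and time-invariant forms are in [8] and [9], and matrix weights are treated in [10].

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2([0,T],\mathbb R^m)$ or its complexification. Operator norms are also denoted by $\|\cdot\|$, adjoints by ${}^*$, and the imaginary unit by $\mathrm i$.

## II. Optimal Control with Delays and its Second Variation

Given $0=h_0<h_1<\dots<h_k$, set $\mathrm X_h(t)=(x(t-h_0),\dots,x(t-h_k))$, with $x(t)\in\mathbb R^n$. Let $\mathcal U$ be the set of measurable controls with values in a compact convex set $U\subset\mathbb R^m$. For a fixed continuous initial history, we minimise over $\mathcal U$

$$J(u)=\int_0^T\ell(t,\mathrm X_h,u)\,\mathrm dt\qquad\text{subject to}\qquad \dot x=f(t,\mathrm X_h,u).\tag{1}$$

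**Assumption 1.** We have
$$f=f_0(t,\mathrm X)+G(t,\mathrm X)u,\qquad \ell=\ell_0(t,\mathrm X)+\ell_1(t,\mathrm X)^\top u+\tfrac12u^\top R(t)u,$$
with $R(t)\succeq0$ bounded and measurable. The functions $f_0,G,\ell_0,\ell_1$ are measurable in $t$. On bounded sets, they and their first two $\mathrm X$-derivatives are bounded and Lipschitz in $\mathrm X$, uniformly in $t$. Solutions exist on $[0,T]$ and are bounded uniformly over $\mathcal U$.

We call the OCP *linear-quadratic* (LQ) if $f$ is affine and $\ell$ is quadratic in $(\mathrm X,u)$. The constraint $u\in U$ is retained.

Let $H=\ell+\lambda^\top f$ for $t\le T$, and $H=0$ for $t>T$. The co-state solves $\dot\lambda(t)=-\sum_jH_{x_j}|_{t+h_j}$ with $\lambda(T)=0$, and $\nabla J(u)=H_u$. Along a given control, let $V$ map $v$ to $\mathrm Z_h$, where
$$\dot z=\sum_jf_{x_j}z(t-h_j)+Gv$$
with zero history. The second variation of $J$ is

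$$\mathcal A=R+N+N^*+W,\qquad N=H_{u\mathrm X}V,\qquad W=V^*H_{\mathrm{XX}}V.\tag{2}$$

The operator $N$ is causal, and we call $W$ the *state curvature*. For LQ problems, these operators do not depend on the control.

**Assumption 2.** A control $u^*\in\mathcal U$ satisfies $\langle\nabla J(u^*),v-u^*\rangle\ge0$ for all $v\in\mathcal U$. At $u^*$, we have $I\preceq\mathcal A\preceq\kappa I$ on the whole of $L^2$, and $\|W\|\le w$.

The lower bound $I$ can be arranged for any coercive $\mathcal A$ by scaling the cost. Since $N$ and $W$ are compact, and the norm of a multiplication operator equals its essential norm, we also have $R\preceq\kappa I$. We set

$$\rho=\tfrac{\kappa+1}2,\qquad\beta=\tfrac{\kappa-1}2+w,\qquad S=\tfrac12(N-N^*),\qquad B=R+N+N^*-\rho I.$$

Assumption 2 gives $\|B\|\le\beta$.

## III. The Extended Sakawa-Shindo Algorithm

Starting from $u^0\in\mathcal U$, the $i$-th *sweep* of ESSA [1] uses a diagonal penalty $C^i\succ0$.

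**Step 1:** Compute the co-state $\lambda^{i-1}$ of $u^{i-1}$.

**Step 2:** Integrate the state equation forward under the feedback
$$u^i(t)=\operatorname*{argmin}_{v\in U}\Big\{H(t,\mathrm X^i_h(t),v,\lambda^{i-1}(t))+(v-u^{i-1}(t))^\top C^i(v-u^{i-1}(t))\Big\}.$$

**Step 3:** If the cost has not decreased, increase the penalty and repeat Step 2.

We take the stopping tolerance to be zero. The minimiser in Step 2 is locally Lipschitz in $(\mathrm X^i_h(t),\lambda^{i-1}(t),u^{i-1}(t))$. Hence Step 2 is well posed and, by Grönwall's inequality, the map $u^{i-1}\mapsto u^i$ is Lipschitz in $L^2$. This map fixes $u^*$.

Write $E_i=J(u^i)-J(u^*)$. We say that an OCP *needs more than $s$ sweeps* if there is an initial control such that $E_j>\mathrm e^{-1}E_0$ for all $j\le s$ and for every choice of penalties. This covers Step 3 and any other adaptive rule.

## IV. Upper Bounds for ESSA

We first describe a single sweep.

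**Proposition 1.** *Under Assumptions 1 and 2, let $C^i=cI$, $\Delta=u^i-u^{i-1}$ and $\delta=\max\{\|u^i-u^*\|,\|u^{i-1}-u^*\|\}$. Then*

$$E_{i-1}-E_i\ge2c\|\Delta\|^2+\tfrac12\langle(R-W)\Delta,\Delta\rangle-O(\delta\|\Delta\|^2).\tag{3}$$

*Moreover, $\langle\nabla J(u^i)-g,v-u^i\rangle\ge0$ for all $v\in\mathcal U$, where*

$$g=(N^*+W-2cI)\Delta+O(\delta\|\Delta\|).\tag{4}$$

*The operators are evaluated at $u^*$, and the remainders vanish for LQ problems.*

*Proof.* Both $f$ and $H_{\mathrm X}$ are affine in $u$, and $H_{uu}=R(t)$. Hence, by Grönwall's inequality, $x$ and $\lambda$ (in the uniform norm) and $V,N,\mathcal A$ are Lipschitz functions of $u\in\mathcal U\subset L^2$. With $p=H_u(\cdot,\mathrm X_h^i,u^i,\lambda^{i-1})$, it follows that
$$\begin{aligned}p&=\nabla J(u^{i-1})+(R+N)\Delta+O(\delta\|\Delta\|),\\ \nabla J(u^i)&=\nabla J(u^{i-1})+\mathcal A\Delta+O(\delta\|\Delta\|).\end{aligned}$$
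Step 2 gives $\langle p+2c\Delta,v-u^i\rangle\ge0$ for $v\in\mathcal U$. Taking $g=\nabla J(u^i)-p-2c\Delta$ proves (4). Taking $v=u^{i-1}$ gives $\langle p,\Delta\rangle\le-2c\|\Delta\|^2$. Finally, up to $O(\delta\|\Delta\|^2)$,
$$E_i-E_{i-1}=\langle\nabla J(u^{i-1}),\Delta\rangle+\tfrac12\langle\mathcal A\Delta,\Delta\rangle=\langle p,\Delta\rangle-\tfrac12\langle(R-W)\Delta,\Delta\rangle,$$
which proves (3). ∎

The speed is governed by the skew part $S$, which does not appear in the Hessian.

**Proposition 2.** *Under Assumptions 1 and 2, let $\Lambda\ge\max\{\|S\|,2w\}$ and $C^i\equiv\frac12(\Lambda+\kappa)I$. Then*

$$0\le E_i\le\exp\Big(-\frac{i}{\Lambda+4\kappa+2w}\Big)E_0\tag{5}$$

*for every $u^0\in\mathcal U$ in an $L^2$ neighbourhood of $u^*$. If the OCP is LQ, this holds for every $u^0\in\mathcal U$.*

*Proof.* Consider first the LQ case, and set $Y=2c=\Lambda+\kappa$. Strong convexity and Proposition 1 give
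$$-E_i\ge\langle g,u^*-u^i\rangle+\tfrac12\|u^*-u^i\|^2\ge-\tfrac12\|g\|^2.$$
By (2), $N^*+W-YI=\frac12(\mathcal A-R+W)-(YI+S)$. Since $S$ is skew, $\|YI+S\|^2=Y^2+\|S\|^2\le2Y^2$. Thus (3) and (4) yield $E_i\le Q(E_{i-1}-E_i)$, where
$$Q=\frac{\big(\sqrt2\,Y+\frac{\kappa+w}2\big)^2}{2Y-w}\le Y+1.2\kappa+1.8w.$$
The last inequality uses $Y\ge\kappa+2w$. Hence $E_i\le\mathrm e^{-1/(1+Q)}E_{i-1}$, and $1+Q<\Lambda+4\kappa+2w$.

In the general case, the last inequality is strict, so it absorbs the remainders when $u^{i-1}$ and $u^i$ lie in a small ball around $u^*$. On that ball, $J(u)-J(u^*)\ge\frac14\|u-u^*\|^2$. Choose a smaller concentric ball that the sweep maps into the first. If $u^0$ is close enough to $u^*$, this growth bound and $E_i\le E_0$ keep all iterates in the smaller ball, by induction. ∎

To bound $S$, we need the following Hardy inequality (cf. [8]–[10]). We prove it with the constant that we use.

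**Proposition 3.** *Let $a(t)\in\mathbb R^{m\times n}$ and $b(t)\in\mathbb R^{n\times m}$ be bounded and measurable on $[t_1,t_2]$, and let $(Mv)(t)=a(t)\int_{t_1}^tb(s)v(s)\,\mathrm ds$. If $\|\mathbb 1_{(\tau,t_2)}M\mathbb 1_{(t_1,\tau)}\|\le\beta$ for all $\tau$, then $\|M\|\le2n\beta$.*

*Proof.* Let $X(t)=\epsilon I+\int_{t_1}^tbb^\top$ and $Y(t)=\epsilon I+\int_t^{t_2}a^\top a$. For $\epsilon=0$, the largest eigenvalue of $X(\tau)Y(\tau)$ is the square of the norm in the hypothesis. For $\epsilon>0$, the eigenvalues $s_j(t)^2$ of $XY$ therefore satisfy $0<s_j\le\beta_\epsilon$, where $\beta_\epsilon\to\beta$ as $\epsilon\to0$.

The matrix $P=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}\succ0$ is Lipschitz in $t$ and satisfies $PXP=Y$. Differentiating,
$$\dot PXP+PX\dot P=-\Theta,\qquad\Theta=a^\top a+Pbb^\top P.$$
At a fixed $t$, a constant change of state coordinates makes $P=I$ and $X=Y=\operatorname{diag}(s_j)$. Then $-\dot P=\int_0^\infty\mathrm e^{-\tau X}\Theta\,\mathrm e^{-\tau X}\mathrm d\tau$.

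Every linear combination $\varphi$ of the functions $\mathrm e^{-s_j\tau}$ satisfies
$$|\varphi(0)|^2\le2\Big(\sum_js_j\Big)\int_0^\infty|\varphi|^2.$$
Indeed, $\varphi$ lies in the span of the orthonormal functions with Laplace transforms $\frac{\sqrt{2s_j}}{s+s_j}\prod_{l<j}\frac{s-s_l}{s+s_l}$, whose initial values are $\sqrt{2s_j}$. Applying this to the components of $\Theta^{1/2}\mathrm e^{-\tau X}y$ gives $\Theta\preceq-\gamma\dot P$, with $\gamma=2n\beta_\epsilon$. This inequality is independent of the coordinates.

For $y(t)=\int_{t_1}^tbv$, we obtain
$$\tfrac{\mathrm d}{\mathrm dt}y^\top Py\le-\gamma^{-1}\big(|ay|^2+|b^\top Py|^2\big)+2v^\top b^\top Py\le-\gamma^{-1}|ay|^2+\gamma|v|^2.$$
Integrate and let $\epsilon\to0$. ∎

We can now give a bound in which the number of delays does not appear.

**Theorem 1.** *Under Assumptions 1 and 2, let $r=\lceil T/h_1\rceil$, with $r=1$ if there is no delay. Then Proposition 2 applies with*

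$$\Lambda=(\kappa-1+2w)\Big(n+\frac{2+\ln r}{2\pi}\Big).\tag{6}$$

*Proof.* Split $[0,T]$ into $r$ consecutive intervals of length at most $h_1$, with associated projections $\Pi_1,\dots,\Pi_r$. Since $N$ is causal and $R$ acts pointwise,
$$2S=\sum_{p,q}\operatorname{sgn}(p-q)\,\Pi_pB\Pi_q+\sum_p\Pi_p(N-N^*)\Pi_p.$$

For the first sum, let $D_\theta=\sum_p\mathrm e^{\mathrm ip\theta}\Pi_p$, which is unitary, and
$$\chi(\theta)=(1-\cos r\theta)\cot\tfrac\theta2=2\sum_{j=1}^{r-1}\sin j\theta+\sin r\theta.$$
The sum equals $\frac1{2\pi\mathrm i}\int_{-\pi}^\pi\chi(\theta)D_\theta BD_\theta^*\,\mathrm d\theta$. As $\chi\ge0$ on $(0,\pi)$, its norm is at most
$$\frac\beta\pi\int_0^\pi\chi\le\frac{4\beta}\pi\sum_{j\le r,\ j\text{ odd}}\frac1j\le\frac{2\beta}\pi(2+\ln r).$$

For the second sum, an input supported in one interval cannot affect any delayed state within that interval. Hence $\Pi_pN\Pi_p$ has the form in Proposition 3, with $a=H_{ux_0}\Phi$ and $b=\Phi^{-1}G$, where $\Phi$ is a fundamental matrix of $\dot z=f_{x_0}z$. Its past-to-future blocks are blocks of $B$, so $\|\Pi_pN\Pi_p\|\le2n\beta$. The second sum is block diagonal, so its norm is at most $4n\beta$. Adding the two estimates gives $\|S\|\le\Lambda$, and clearly $\Lambda\ge2w$. ∎

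For constant coefficients the logarithm can be removed, because a transfer function with finitely many delays cannot imitate $\ln s$ over arbitrarily many scales. Let $\mathcal E_d$ be the set of exponential polynomials $\sum_lP_l(s)\mathrm e^{-\gamma_ls}$ with complex polynomials $P_l$, real $\gamma_l$, and order $\sum_l(1+\deg P_l)\le d$.

**Proposition 4.** *For each $d$ there is a constant $\Gamma_d\ge1$ with the following property. If $p,q\in\mathcal E_d$, and $\varphi=p/q$ is regular with $|s\varphi'(s)|\le1$ on $(0,\infty)$, then $\int_0^\infty|\varphi'|\le\Gamma_d$.*

*Proof.* Suppose that the integrals tend to infinity along a sequence $\varphi_j$. Set $g_j(\tau)=|\mathrm e^\tau\varphi_j'(\mathrm e^\tau)|\le1$, so that $\int_{\mathbb R}g_j\to\infty$.

As functions of $s=\mathrm e^\tau$, both $g_j^2$ and $\frac{\mathrm d}{\mathrm d\tau}g_j^2\pm2\epsilon g_j^2$ are ratios of real exponential polynomials of order bounded in terms of $d$. By Rolle's theorem, each vanishes identically or has boundedly many zeros. Thus $\mathbb R$ splits into boundedly many intervals, on each of which $|g_j'|\le\epsilon g_j$, or $g_j'\ge\epsilon g_j$, or $g_j'\le-\epsilon g_j$. An interval of the last two kinds contributes at most $1/\epsilon$ to the integral. Letting $\epsilon=\epsilon_j\to0$ slowly, we find intervals of the first kind on which $g_j>0$ and whose lengths tend to infinity.

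Rescale $s$, multiply $\varphi_j$ by a constant, and subtract $\varphi_j(1)$. We obtain $\varphi_j=p_j/q_j$ with $p_j,q_j\in\mathcal E_{2d}$ and

$$|s\varphi_j'(s)|\to1,\qquad\varphi_j=O(1),\qquad\text{locally uniformly on }(0,\infty).\tag{7}$$

We now pass to subsequences freely. Group the exponents of $p_j$ into clusters, so that differences converge within a cluster and diverge between clusters. Each nonzero cluster contributes $c_j\mathrm e^{-\gamma_js}P_j(s)$, where $P_j$ solves a monic constant-coefficient differential equation with convergent coefficients and has Cauchy data of unit norm at $0$. Hence $P_j$ converges locally uniformly on $\mathbb C$ to a nonzero entire function.

For two clusters, the difference of the quantities $\ln|c_j|-\gamma_j\operatorname{Re}s$ has a slope tending to $\pm\infty$, and its zero converges in $[-\infty,\infty]$. Thus, near any point outside finitely many vertical lines, one cluster dominates. The same holds for $q_j$. On a small disc centred on $(0,\infty)$, we therefore have
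$$\varphi_j=c_j\mathrm e^{-\gamma_js}(\psi+o(1)),$$
with new constants $c_j,\gamma_j$. Here $\psi$ is meromorphic on $\mathbb C$ and has no zero or pole in the disc.

If $|\gamma_j|\to\infty$, the ratio of the values of $|\varphi_j'|$ at two real points of the disc tends to $0$ or $\infty$, contradicting (7). So $\gamma_j$ converges, and the exponential can be absorbed into $\psi$. By (7), $c_j$ is bounded, and its limit $c$ satisfies $|cs\psi'(s)|=1$ on an interval. Hence
$$|c|^2s^2\,\psi'(s)\,\overline{\psi'(\bar s)}\equiv1,$$
so $\psi'$ has a simple pole at $0$. The derivative of a meromorphic function has no simple pole, a contradiction. ∎

**Theorem 2.** *Consider an LQ problem with constant coefficients that satisfies Assumption 2, with the same $\kappa$ and $w$, on every horizon. Then Proposition 2 applies with*
$$\Lambda=(\kappa-1+2w)\,\Gamma_d,\qquad d=\tbinom{n+k+1}{n},$$
*independently of the horizon and of the values of the delays.*

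*Proof.* The transfer function of $N$ is
$$F(s)=\Big(\sum_jH_{ux_j}\mathrm e^{-sh_j}\Big)\Big(sI-\sum_jf_{x_j}\mathrm e^{-sh_j}\Big)^{-1}G.$$
Since $\|B\|\le\beta$ on every horizon, $B$ extends to a translation-invariant operator on $L^2(\mathbb R)$ with symbol bounded by $\beta$. Fix a unit vector $\xi\in\mathbb C^m$ and let $v_s(t)=\sqrt{2\operatorname{Re}s}\,\mathrm e^{-\bar st}\xi\,\mathbb 1_{t>0}$. For large $\operatorname{Re}s$,
$$\langle Bv_s,v_s\rangle=\xi^*(R-\rho I)\xi+2\operatorname{Re}\xi^*F(s)\xi.$$
By Plancherel's theorem, the left-hand side is a Poisson integral of the symbol, so it is harmonic and bounded by $\beta$ on $\operatorname{Re}s>0$. By unique continuation, $\xi^*F\xi$ maps this half-plane holomorphically into a strip of width $\beta$. The Schwarz-Pick lemma bounds its derivative by $\beta/\operatorname{Re}s$.

By Cramer's rule, $\xi^*F\xi$ is a ratio of polynomials of degree at most $n$ in $(s,\mathrm e^{-sh_1},\dots,\mathrm e^{-sh_k})$. For real $\omega$, the function $\xi^*F(s+\mathrm i\omega)\xi$ is thus a ratio of elements of $\mathcal E_d$, and it tends to $0$ as $s\to+\infty$. Proposition 4 gives $|\xi^*F\xi|\le\beta\Gamma_d$ throughout the half-plane. The norm of a matrix is at most twice its numerical radius, so $\|S\|\le\|N\|\le2\beta\Gamma_d$. ∎

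## V. Lower Bounds for ESSA

Fix $\kappa>1$. A *test problem* is an LQ problem with $U=[-1,1]$, zero history, bounded coefficients and

$$\dot x=\sum_jA_j(t)x(t-h_j)+b(t)u,\qquad\ell=\tfrac\rho2u^2+uy,\qquad y=\sum_jd_j(t)^\top x(t-h_j),\tag{8}$$

such that $\|N+N^*\|\le\frac{\kappa-1}2$. Here $N$ is the map $u\mapsto y$. Test problems satisfy Assumption 2 with $u^*=0$ and $W=0$, as well as the standing assumptions of [1]. By (3), every nontrivial sweep decreases the cost, so Step 3 never raises the penalty.

An approximate eigenvector of $N$ whose eigenvalue has a large imaginary part decays slowly under every penalty.

**Proposition 5.** *For a test problem, let $v$ be a bounded complex function with $\|v\|=1$, $\int_0^Tv^2=0$ and*
$$\|Nv-\nu v\|\le\epsilon,\qquad\|N^*v-\bar\nu v\|\le\epsilon.$$
*Suppose that $\eta=\rho+2\operatorname{Re}\nu$ and $\sigma=|\operatorname{Im}\nu|$ are positive. Given $j$, let $u^0=\tau\operatorname{Re}v$ with $\tau>0$ small enough. Then, for all penalties $c_1,\dots,c_j>0$,*

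$$\sqrt{E_j/E_0}\ge\frac{\mathrm e^{-j\eta/(2\sigma)}-3\sqrt\kappa\,j\epsilon}{\sqrt{\eta+3\epsilon}}.\tag{9}$$

*If $c_i\equiv c$, then $\eta/(2\sigma)$ may be replaced by $\eta(4c+\rho+\eta)/(2\sigma^2)$.*

*Proof.* In the absence of saturation, $u^i=M_iu^{i-1}$ with
$$M_i=(\rho+2c_i+N)^{-1}(2c_i-N^*).$$
Since $N$ has a bounded Volterra kernel, $M_i$ is bounded on $L^\infty$ uniformly in $c_i$. For small $\tau$, the first $j$ sweeps therefore never saturate. The computation leading to (3) shows that $M_i$ does not increase the norm $\langle\mathcal A\cdot,\cdot\rangle^{1/2}$.

Let $m_i=(2c_i-\bar\nu)/(\rho+2c_i+\nu)$ and $D=2c_i+\rho/2$. Then
$$0\le\ln\frac1{|m_i|}=\int_{D-\eta/2}^{D+\eta/2}\frac{\zeta\,\mathrm d\zeta}{\zeta^2+\sigma^2}\le\min\Big\{\frac\eta{2\sigma},\ \frac{\eta(D+\eta/2)}{\sigma^2}\Big\}.$$
The symmetric part of $\rho+2c_i+N$ is at least $I$, so $\|M_iv-m_iv\|\le2\epsilon$. Telescoping in the $\mathcal A$-norm gives
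$$\|M_j\cdots M_1v-m_j\cdots m_1v\|\le2\sqrt\kappa\,j\epsilon.$$
Since $\int v^2=0$, we have $\|\operatorname{Re}(mv)\|=|m|/\sqrt2$ for every $m\in\mathbb C$. Hence $\|u^j\|\ge\tau\big(\prod_i|m_i|/\sqrt2-2\sqrt\kappa\,j\epsilon\big)$. The result follows from $2E_j\ge\|u^j\|^2$ and $2E_0\le\tau^2(\eta/2+\sqrt2\,\epsilon)$. ∎

Next, we show that a single delay line can store one value per period and reweight all stored values in every period.

**Proposition 6.** *Let $(\alpha_{pq})$ be a real strictly lower triangular $r\times r$ matrix, let $T\ge rh$ and let $\epsilon>0$. There are piecewise constant $a,b,d$ and normalised indicators $e_1,\dots,e_r$ of disjoint intervals such that the input-output map $N$ of*
$$\dot x=a(t)x(t-h)+b(t)u,\qquad y=d(t)\big(x(t)-x(t-h)\big),$$
*with zero history, is within $\epsilon$ in operator norm of $u\mapsto\sum_{p>q}\alpha_{pq}\langle u,e_q\rangle e_p$.*

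*Proof.* Rescale time so that $h=1$. Perturb the matrix slightly so that $\alpha_{pq}\ne0$ for all $q\le p$, with small diagonal entries. Set $\varrho=1/(3r^2)$. For $q\le p$, let $I_{pq}$ be the interval with centre $p-1+(q-\frac12)/r$ and radius $p\varrho$. These intervals are disjoint. Let $e_p$ be the normalised indicator of $I_{pp}$.

On $I_{pp}$, set $b=\alpha_{pp}e_p$ and $d=e_p$. For $q<p$, the interval $I_{pq}$ consists of $I_{p-1,q}+1$ and two margins of length $\varrho$. Set $a=\mp\alpha_{pq}/(\varrho\,\alpha_{p-1,q})$ on the left and right margins, respectively. Let all three coefficients vanish elsewhere.

The state is constant between consecutive intervals. On the two margins of $I_{pq}$, the delayed state therefore equals the values of $x$ at the two ends of $I_{p-1,q}$. So the increment of $x$ over $I_{pq}$ is $\alpha_{pq}/\alpha_{p-1,q}$ times its increment over $I_{p-1,q}$. By induction on $p$, it equals $\alpha_{pq}\langle u,e_q\rangle$.

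For $t\in I_{pp}$, the window $[t-1,t]$ contains $I_{p1},\dots,I_{p,p-1}$ and part of $I_{pp}$, and meets no other interval. Hence
$$y(t)=e_p(t)\Big(\sum_{q<p}\alpha_{pq}\langle u,e_q\rangle+\alpha_{pp}\int_0^te_pu\Big).$$
The last terms form a block-diagonal operator of norm at most $\max_p|\alpha_{pp}|$. ∎

**Theorem 3.** *Fix $\kappa>1$ and $\vartheta\in(0,1)$. For all large $T/h_1$, some test problem with $n=k=1$ needs more than*
$$\vartheta\,\frac{\kappa-1}{2\pi}\ln\frac T{h_1}$$
*sweeps. Moreover, fix $c>0$. If ESSA starts with penalty $c$ and follows Step 3, then, for large $T/h_1$, it takes more than*
$$\frac{\vartheta}{4c+\rho+1}\Big(\frac{\kappa-1}{2\pi}\ln\frac T{h_1}\Big)^2$$
*sweeps on this problem to divide the cost gap by $\mathrm e$, from a suitable initial control.*

*Proof.* Let $r=\lfloor T/h_1\rfloor$, $\zeta=1-(\ln r)^6/r$ and
$$\alpha(z)=\sum_{j\ge1}\alpha_jz^j=\frac{\kappa-1}\pi\arctan(\zeta z).$$
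On the unit circle, $|2\operatorname{Re}\alpha|<\frac{\kappa-1}2$. Hence the strictly lower triangular Toeplitz matrix $L=(\alpha_{p-q})$ satisfies $\|L+L^\top\|<\frac{\kappa-1}2$. Realise it by Proposition 6, with an error below $1/r$ and small enough to obtain a test problem.

Choose a multiple $\theta=\frac\pi2+\delta$ of $\pi/r$ with $\delta\sim(\ln r)^7/r$. Set
$$v=r^{-1/2}\sum_p\mathrm e^{-\mathrm ip\theta}e_p,\qquad\nu=\alpha(\mathrm e^{\mathrm i\theta}).$$
Then $\int v^2=0$, since $\mathrm e^{2\mathrm i\theta}$ is a nontrivial $r$-th root of unity. Shifting the coefficients of $v$ by $\pm j$ places multiplies $v$ by $\mathrm e^{\pm\mathrm ij\theta}$, up to an error of norm at most $\sqrt{j/r}$. Since $|\alpha_j|\le\kappa\zeta^j/j$, Proposition 5 applies with
$$\epsilon\le\frac1r+\frac\kappa{\sqrt r}\sum_j\frac{\zeta^j}{\sqrt j}=O\big((\ln r)^{-3}\big).$$
Because $1-\zeta=o(\delta)$,
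$$\arctan(\zeta\mathrm e^{\mathrm i\theta})=\frac1{2\mathrm i}\ln\frac{1-\zeta\mathrm e^{\mathrm i\delta}}{1+\zeta\mathrm e^{\mathrm i\delta}}=-\frac\pi4+\frac{\mathrm i}2\ln\frac2\delta+o(1).$$
Thus $\eta\to1$ and $\sigma\sim\frac{\kappa-1}{2\pi}\ln r$. In both ranges of $j$ in the statement, $j\epsilon\to0$, and Proposition 5 gives $E_j/E_0\ge\mathrm e^{-\vartheta}-o(1)>\mathrm e^{-1}$. ∎

With constant coefficients, each additional state or delay can cost a fixed number of sweeps.

**Theorem 4.** *Fix $\kappa>1$. There are systems (8) with constant coefficients that are test problems on every horizon and that, on a suitable horizon, need more than*

*(i) $\frac{\kappa-1}4(n-3)$ sweeps, with $n\ge4$ states and no delay;*

*(ii) $\frac{\kappa-1}4(k-1)$ sweeps, with two states and $k\ge2$ suitable delays.*

*Proof.* In case (i), let $\psi(t)=\mathrm e^{-t}$ and $q=\lfloor n/2\rfloor$. In case (ii), let $\psi=\mathbb 1_{[0,1]}$ and $q=k$. For a large integer $M$ and $\gamma>0$, let $N$ have impulse response
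$$\gamma\sin(2\pi t)\sum_{l=1}^qM^{-l}\psi(M^{-l}t).$$
In case (i), this is realised by $q$ damped oscillators. In case (ii), it is realised by
$$\ddot z+4\pi^2z=2\pi u,\qquad y=\gamma\sum_lM^{-l}\big(z(t)-z(t-M^l)\big).$$

Let $\Psi(\omega)=\int_0^\infty\psi(t)\mathrm e^{-\mathrm i\omega t}\mathrm dt$, and let the odd function $\operatorname{Im}\Psi$ attain its minimum $-\mu$ at $\omega_1>0$. In case (i), $\mu=\operatorname{Re}\Psi(\omega_1)=\frac12$. In case (ii), $\mu=(1-\cos\omega_1)/\omega_1\le1$, and stationarity gives $\operatorname{Re}\Psi(\omega_1)=\mu/\omega_1>0$.

The frequency response is
$$\hat N(\omega)=\frac\gamma{2\mathrm i}\sum_{l=1}^q\Big(\Psi\big(M^l(\omega-2\pi)\big)-\Psi\big(M^l(\omega+2\pi)\big)\Big).$$
The function $\operatorname{Im}\Psi$ vanishes at $0$ and at infinity. So, as $M\to\infty$, at each $\omega$ all but at most one of the $2q$ values of $\Psi$ have imaginary part $o(1)$, uniformly in $\omega$. Hence $\sup|2\operatorname{Re}\hat N|=\gamma(\mu+o(1))$. Choose $\gamma$ to make this supremum equal to $\frac{\kappa-1}2$. We then have a test problem on every horizon.

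At $\omega_0=2\pi+M^{-q}\omega_1$, the sum tends to $q-1+\Psi(\omega_1)$. Thus $\nu=\hat N(\omega_0)$ gives
$$\eta\to1,\qquad\sigma\to\frac{\kappa-1}{4\mu}\big(q-1+\operatorname{Re}\Psi(\omega_1)\big),$$
and this limit strictly exceeds the claimed bound. Fix a large $M$, and take $v=T^{-1/2}\mathrm e^{\mathrm i\omega_0t}$ with $T$ a multiple of $\pi/\omega_0$. The impulse response is integrable, so $\epsilon\to0$ as $T\to\infty$, and (9) yields the result. ∎

**Corollary 1.** *Fix $\kappa>1$. Let $\mathcal N$ be the number of sweeps needed to divide the cost gap by $\mathrm e$ with the best penalties, in the worst case over initial controls and over LQ problems with $n$ states, horizon $T$ and shortest delay $h_1$ that satisfy Assumption 2 with $w=0$. Then $\mathcal N$ is of order $n+\ln\lceil T/h_1\rceil$, with constants depending only on $\kappa$. For fixed $n$,*
$$\mathcal N\sim\frac{\kappa-1}{2\pi}\ln\frac T{h_1}\qquad\text{as }T/h_1\to\infty.$$

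*Proof.* Theorem 1 gives the upper bounds. The lower bounds follow from Theorems 3 and 4(i), together with $\mathcal N\ge1$. Unused states and delays can be added freely, and a delay-free problem can be rescaled to any horizon. ∎

## VI. Application to Delayed Epidemics

In the SIRV model of [1], each product contains at most one undelayed state. The method of steps therefore bounds the solutions uniformly over $\mathcal U$. Once the terminal cost is moved into the running cost as in [1, Remark 1], Assumption 1 holds.

For $n=4$, $T=350$ and $h_1=5$, formula (6) gives $\Lambda\le5(\kappa-1+2w)$. Near any control satisfying Assumption 2, ESSA with the penalty of Proposition 2 thus divides the cost gap by $\mathrm e$ every $\lceil9\kappa+12w\rceil$ sweeps. We have not checked Assumption 2 at the controls computed in [1]. The relevant result here is Theorem 1 rather than Theorem 2, because linearising along an epidemic trajectory produces time-varying coefficients.

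## VII. Conclusions

For well-conditioned LQ problems, closing the loop in Step 2 costs a worst-case factor of order $n+\ln\lceil T/h_1\rceil$, and the upper bound also holds locally for the nonlinear problems considered. The penalty affects speed as well as descent: a rule that raises it only when descent fails can lose a second logarithmic factor.

Our lower bounds concern a fixed reduction of the cost gap, rather than the asymptotic rate on a single problem. The constant $\Gamma_d$ in Theorem 2 is not explicit, and the exact dependence on $(n,k)$ for time-invariant problems remains open.
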